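# Posted Prices for Electric Vehicle Station Access: Exactly $K-1$ Spare Chargers per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A charging station must give each electric vehicle (EV) a whole charger for its whole stay. Because of this indivisibility, there may be no posted tariff that supports a welfare-maximizing assignment. Jiang et al. (2026) overcome this with copositive duality, at the cost of user-specific payments, NP-hard computations and a duality assumption. In this paper, we determine exactly how much spare hardware makes posted tariffs work. If the chargers fall into $K$ classes, then $K-1$ spare chargers per class suffice, whatever the number of EVs, the horizon and the lengths of stay. The tariff and the assignment are computed in polynomial time. They are revenue-adequate, give every user a most preferred option, and attain at least the optimal welfare of the original station. We prove that $K-1$ is optimal for every $K$: with $K-2$ spare chargers per class, no posted tariff has these properties in general. We further show that, unless P = NP, no polynomial-time mechanism of any kind attains this welfare with $(K-3)/4$ or fewer spare chargers per class. Finally, if users may choose among alternative stays of at most $L$ slots, the number of spare chargers needed is $\Theta(\log L)$.

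**Keywords:** electric vehicle charging; pricing mechanism; indivisible goods; discrepancy

## 1. Introduction

An EV at a public station holds a charger, or EVSE, from arrival to departure. An operator would like to manage access with a posted tariff, that is, a list of per-slot fees that is the same for every user. When resources are divisible, linear programming (LP) duality provides such a list. When they are not, it may not exist. Jiang et al. (2026) therefore price access through the copositive dual of the underlying mixed-integer linear program (MILP). Their mechanism is revenue-adequate and, under strong duality, no user prefers another assignment. However, a user's payment depends on where the others are placed, and both the assignment and the prices come from NP-hard problems.

In this paper, we measure in spare chargers how far posted tariffs are from these guarantees. We group identical EVSEs into classes and add $r$ EVSEs to each class. We call $r$ the *reserve*. We ask for the least reserve with which a posted tariff always supports an assignment as good as the MILP optimum of the original station. With $K$ classes, the answer is exactly $K-1$.

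Specifically, we prove four results.

1. Reserve $K-1$ suffices. The fees are LP marginal prices, and the mechanism runs in polynomial time (Theorem 1).
2. Reserve $K-2$ does not suffice, even with unlimited computation and different fees on identical EVSEs (Theorem 2).
3. Unless P = NP, every polynomial-time mechanism that attains the MILP optimum needs a reserve above $(K-3)/4$, whatever its payments (Theorem 3). Tractable approximations of the copositive program can thus save at most a constant factor in reserve.
4. If stays last at most $L$ slots, reserve $O(\log L)$ suffices for any $K$. This remains true if users offer alternative stays, and is then tight (Theorem 4).

**Related Work:** Three lines of research bear on these results: (i) copositive pricing, (ii) approximate market clearing, and (iii) discrepancy and scheduling.

**Copositive pricing:** Guo et al. (2025) used the reformulation of Burer (2009) to price unit commitment, and Jiang et al. (2026) brought the approach to EV charging. Cifuentes et al. (2024) showed that the copositive dual has no gap for bounded problems but need not be attained. Guo et al. (2026) derive prices from semidefinite relaxations, and Ghosh et al. (2026) relate copositive prices to convex hull prices. These works hold capacity fixed. We hold the form of the tariff fixed and ask how much capacity it needs.

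**Approximate market clearing:** Linear prices clear a market exactly when its natural LP has an integral optimum (Bikhchandani and Mamer, 1997). For one class this is always so, because the problem is a network flow (Arkin and Silverberg, 1987). The closest results for several classes are those of Nguyen et al. (2016) and Nguyen and Vohra (2024). They round a convexified solution and bound the excess demand good by good. The former obtain excess $L-1$ for bundles of at most $L$ goods. The bound of the latter depends on how much a user's demand can jump, which here is also linear in $L$. Theorem 1 removes the dependence on $L$, and Theorem 4 reduces it exponentially when $K$ is large.

**Discrepancy and scheduling:** Our upper bound combines two known tools. One is digit-by-digit rounding (Lovász et al., 1986), whose multicolor form with paired digits also appears in Akbas and Sra (2026). The other is balanced two-coloring of intervals (Antoniadis et al., 2011). The main new ingredients are in the matching lower bound. Its starting point is the adversary for online carpooling (Ajtai et al., 1998), and sums of leading coordinates also play a role in Bansal et al. (2026). Our setting is offline, we use crossing intervals to reach the exact constant, and we compare against the integer optimum. Theorem 3 combines the quadratic potential of Ajtai et al. with recursive nesting in the spirit of Chuzhoy and Naor (2006). Theorem 4 uses iterated rounding with grouped constraints, as in Bansal and Kulkarni (2015).

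Section 2 sets up the model and its relaxation, and Section 3 defines the mechanism. Section 4 establishes the exact reserve and the hardness result. Section 5 treats stations with no reserve, many classes or flexible users. Section 6 works through two examples. The longer proofs are in the appendices.

## Notation

| Symbol | Meaning |
|---|---|
| $i,\ j,\ k,\ t$ | Indices of EVs, EVSEs, classes and time slots |
| $I,\ K,\ T$ | Numbers of EVs, classes and slots |
| $v_i,\ e_i$ | Valuation and energy request of EV $i$ |
| $W_i$ | Window of EV $i$, an interval of slots |
| $L$ | Largest window length |
| $\pi(t)$ | Grid price in slot $t$ |
| $c_k,\ G_k(t)$ | Number of EVSEs in class $k$, and the energy limit of each |
| $C_{ik},\ w_{ik}$ | Energy cost and net value of EV $i$ in class $k$ |
| $A_{kt}(x),\ w(x)$ | Load and welfare of an assignment $x$ |
| $\mu,\ r$ | Access fees and reserve |

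We write $\mathbf 1$ for the all-ones vector and $\mathbf e_k$ for a standard basis vector. Inequalities between vectors are entrywise.

## 2. Problem Formulation

We use the offline model of Jiang et al. (2026), with rational data and $\pi\ge0$. The operator knows all requests and solves

$$
\begin{aligned}
\mathrm{OPT}=\max\ &\sum_{i,j}v_ix_{ij}-\sum_{j,t}\pi(t)p_j(t)\\
\text{s.t. }&\sum_{t\in W_i}p_j(t)\ge e_ix_{ij},\qquad \sum_{i:\,t\in W_i}x_{ij}\le1,\qquad \sum_jx_{ij}\le 1,\\
&0\le p_j(t)\le G_j(t),\qquad x_{ij}\in\{0,1\}.
\end{aligned}\tag{1}
$$

Here $x_{ij}=1$ places EV $i$ on EVSE $j$, and $p_j(t)$ is the energy that EVSE $j$ delivers in slot $t$.

### 2.1. Class Formulation

The EVSEs are partitioned into $K$ classes. Class $k$ has $c_k$ EVSEs with a common limit $G_k(\cdot)$. EV $i$ is *eligible* for class $k$ if $\sum_{t\in W_i}G_k(t)\ge e_i$. In that case, let

$$
C_{ik}=\min\Big\{\sum_{t\in W_i}\pi(t)p(t):\ \sum_{t\in W_i}p(t)\ge e_i,\ 0\le p\le G_k\Big\},\qquad w_{ik}=v_i-C_{ik}.
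$$

The index $k=0$ stands for leaving unserved, with $w_{i0}=0$. A *fractional assignment* $x$ gives each EV a probability vector over $0$ and its eligible classes. Its loads and welfare are

$$
A_{kt}(x)=\sum_{i:\,t\in W_i}x_{ik}\quad(k\ge1),\qquad w(x)=\sum_{i,k}w_{ik}x_{ik}.
$$

EVs that share an EVSE have disjoint windows, so their energy costs separate. Moreover, windows that overlap at most $c_k$ times can be placed on $c_k$ EVSEs greedily, in order of arrival. Hence OPT is the largest welfare of an integral assignment with $A_{kt}\le c_k$ for all $k,t$.

### 2.2. LP Relaxation

We drop integrality only after the charging profiles have been optimized out:

$$
\mathrm{LP}=\max\{w(x):\ x\text{ a fractional assignment},\ A_{kt}(x)\le c_k\ \ \forall k,t\}.\tag{2}
$$

This differs from the benchmark of Jiang et al. (2026), which relaxes (1) directly. Let $x^*$ solve (2), and let $\mu^*_{kt}\ge0$ be optimal multipliers of the load constraints. With $\mu^*_{0t}=0$, complementary slackness gives

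$$
x^*_{ik}>0\ \Rightarrow\ k\in\arg\max_{k'}\Big(w_{ik'}-\sum_{t\in W_i}\mu^*_{k't}\Big),
\qquad
\mu^*_{kt}>0\ \Rightarrow\ A_{kt}(x^*)=c_k.\tag{3}
$$

## 3. Our Pricing Mechanism

**Definition 1 (Posted tariffs and reserves).** A *posted tariff* sets a fee $\mu_{jt}\ge0$ for each EVSE and slot. On an EVSE $j$ of class $k$, EV $i$ pays for energy at the grid price and for access:

$$
\rho_{ij}=C_{ik}+\sum_{t\in W_i}\mu_{jt}.
$$

Its utility is then $v_i-\rho_{ij}$, and it is $0$ if the EV leaves. The tariff *supports* an assignment if each EV's outcome maximizes its utility over leaving and all eligible EVSEs, occupied or not.

A reserve $r$ is *sufficient* for an instance if, after $r$ EVSEs are added to each class, some posted tariff supports a feasible assignment of welfare at least OPT. Here OPT refers to the original station.

Support is individual rationality in the strong sense of Jiang et al. (2026): each user has nonnegative utility and cannot gain by choosing differently. As in their work, the operator resolves ties, and misreporting is not modeled.

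**Definition 2 (RMP).** *Rounded marginal pricing* has three steps.

1. Solve (2) to obtain $x^*$ and $\mu^*$.
2. Post the fee $\mu^*_{kt}$ on every EVSE of class $k$.
3. Round $x^*$ by Lemma 1 below, and place the EVs of each class greedily.

## 4. Main Results

### 4.1. Revenue Adequacy, Individual Rationality and Welfare

For a fractional assignment $x$, let $d_k$ count the other classes $k'\ge1$ such that some EV has both $x_{ik}>0$ and $x_{ik'}>0$. Thus $d_k\le K-1$.

**Lemma 1.** *Given a rational fractional assignment $x$, one can find in polynomial time an integral assignment $X$ such that $X_{ik}=0$ whenever $x_{ik}=0$, $w(X)\ge w(x)$, and*

$$
|A_{kt}(X)-A_{kt}(x)|<d_k+1\qquad\forall k,t.
$$

**Theorem 1 (Sufficiency).** *RMP runs in polynomial time and adds at most $d_k\le K-1$ EVSEs to class $k$, where $d_k$ is computed from $x^*$. Moreover:*

1. *Its tariff supports its assignment $X$.*
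2. *The payments cover the operator's energy cost.*
3. *$w(X)\ge\mathrm{LP}\ge\mathrm{OPT}$.*
4. *If $\mu^*_{kt}>0$, then at least $c_k-d_k$ EVSEs of class $k$ are occupied in slot $t$.*

*Proof.* By Lemma 1, the integer $A_{kt}(X)$ is less than $c_k+d_k+1$, so it is at most $c_k+d_k$. Each EV receives an outcome in the support of $x^*$, so claim 1 follows from (3). Payments minus energy costs equal $\sum_{k,t}\mu^*_{kt}A_{kt}(X)\ge0$, which is claim 2. Claim 3 follows from Lemma 1. If $\mu^*_{kt}>0$, then (3) and Lemma 1 give $A_{kt}(X)>c_k-d_k-1$, which is claim 4. ∎

The proof allows arbitrary eligibility sets and net values, so it also covers connector types and preferences among sites. In a network of stations, the reserve of a class depends only on the classes with which it shares users.

### 4.2. Necessity of the Reserve

A *cell* is a pair $(k,t)$. An *option* is a class together with a window, and it occupies the corresponding cells.

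**Definition 3 (Obstruction).** An *obstruction to reserve $r$* consists of $N\ge2$ marked cells, $N-1$ pairs of options $(o_g^+,o_g^-)$, a further option $o_0$, and a vector $h\in\mathbb Z^N$. Let $\chi(o)\in\{0,1\}^N$ indicate the marked cells that $o$ occupies, and let $\delta_g=\chi(o^+_g)-\chi(o^-_g)$. We require:

- **(O1)** The $\delta_g$ form a basis of $\{z\in\mathbb R^N:\mathbf 1^\top z=0\}$, and $\chi(o_0)\ne0$.
- **(O2)** The mean of the entries of $h$ exceeds $r+1$.
- **(O3)** For every $y\in\mathbb Z^{N-1}$, the vector $\chi(o_0)+\sum_gy_g\delta_g-h$ has a nonnegative entry.

By (O1), users who choose within the pairs can spread their load evenly if they are divisible. By (O2) and (O3), indivisible users leave some cell crowded. A planner can repair this almost for free, by rejecting marginal users in crowded cells and admitting others elsewhere. A tariff cannot, because keeping the users indifferent forces nearly equal fees on all marked cells. The next lemma makes this precise.

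**Lemma 2.** *Given an obstruction to reserve $r$, there is a market with free energy for which reserve $r$ is not sufficient. The options of each EV in this market are a pair $\{o_g^+,o_g^-\}$, the option $o_0$, a single marked cell, or the $K$ cells of a single slot.*

**Lemma 3.** *For every $K\ge2$, there is an obstruction to reserve $K-2$ with $K$ classes. It has one marked cell in each slot, and the two options of each pair have the same window.*

It remains to express the options through energy limits. We view a window $\{\tau+1,\dots,\tau'\}$ as an edge between the slot boundaries $\tau$ and $\tau'$.

**Lemma 4.** *Suppose that a family of windows forms a forest, and each window is labeled with a set of classes. One can compute in polynomial time limits $G_k(t)\ge1$ and an energy request for each window, so that the eligible classes are exactly those in its label.*

**Theorem 2 (Necessity).** *For every $K\ge2$, there is an instance of (1) with $K$ classes for which reserve $K-2$ is not sufficient. Hence the least reserve that is sufficient for all instances with $K$ classes is exactly $K-1$.*

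*Proof.* Take the obstruction of Lemma 3. After each slot, insert extra slots with no marked cells. Extend the window of each pair, and that of $o_0$, into the extra slots directly after it, so that it ends at a boundary of its own. No vector $\chi(o)$ changes, so we still have an obstruction.

These windows and the original single slots form a forest, since deleting the extended windows at their private endpoints leaves disjoint edges. Label each original slot with its marked class, and each extended window with the classes of its options. Lemma 4 then realizes the first three kinds of EV in Lemma 2. An EV of the fourth kind requests one unit of energy and is eligible for every class. With $\pi\equiv0$, the market of Lemma 2 is thus an instance of (1).

An obstruction to reserve $K-2$ also obstructs every smaller reserve. Together with Theorem 1, this proves the last statement. ∎

The two theorems also say how far a station can be from having a competitive equilibrium. This is a supported feasible assignment in which every cell with a positive fee is full.

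**Corollary 1.** *Every instance has a competitive equilibrium for some capacities $c'_{kt}$ with $|c'_{kt}-c_k|\le K-1$. No integer bound below $(K-1)/2$ holds for all instances.*

*Proof.* In Theorem 1, set $c'_{kt}=A_{kt}(X)$ if $\mu^*_{kt}>0$, and $c'_{kt}=\max\{c_k,A_{kt}(X)\}$ otherwise. Conversely, suppose a bound $s$ always holds, and apply it to the capacities $c_k+s$. The resulting equilibrium maximizes welfare for capacities between $c_k$ and $c_k+2s$. So reserve $2s$ is always sufficient, and $2s\ge K-1$. ∎

### 4.3. Limits of Tractable Mechanisms

Theorem 2 concerns posted tariffs. The next result shows that richer payment rules cannot avoid a reserve linear in $K$ if the assignment must be computed efficiently.

**Theorem 3 (Hardness).** *Fix integers $r\ge0$ and $K\ge4r+3$. For instances of (1) with $K$ classes, $v_i\equiv1$ and $\pi\equiv0$, it is NP-hard to distinguish between the following cases:*

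1. *All EVs can be served.*
2. *Not all EVs can be served, even after $r$ EVSEs are added to each class.*

An algorithm that attains welfare OPT with reserve $r$ serves everyone in the first case and cannot do so in the second. Unless P = NP, it does not run in polynomial time.

## 5. Approximation Techniques

A reserve of $K-1$ is impractical when there are many classes, or when no hardware can be added. We give one technique for each situation.

The first is a different rounding, whose error does not depend on $K$. It also allows *flexible* EVs, which list several options with possibly different windows and receive at most one. Definition 1 applies to them unchanged.

**Theorem 4 (Many classes and flexible EVs).** *Suppose that all windows have at most $L$ slots.*

1. *For any $K$, and even with flexible EVs, reserve $8\lceil\log_2 2L\rceil$ is sufficient. The tariff and assignment can be computed in polynomial time, and the welfare is at least LP.*
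2. *If $L$ is a power of two and $r<\frac12\log_2L$, there is a market with one class and flexible EVs for which reserve $r$ is not sufficient.*

The second technique takes the reserve out of the existing station.

**Corollary 2.** *For an instance of (1), let $r=\min\{K-1,\,8\lceil\log_22L\rceil\}$, and suppose $c_{\min}=\min_kc_k>r$. One can compute in polynomial time a posted tariff that supports an assignment on the original station with welfare at least $(1-r/c_{\min})\,\mathrm{OPT}$.*

*Proof.* Apply Theorem 1 or 4 with capacities $c_k-r$. Scaling the served part of $x^*$ by $1-r/c_{\min}$ gives a feasible point of the new LP. ∎

## 6. Numerical Examples

### 6.1. One Class

The small test case of Jiang et al. (2026) has five EVs and three identical EVSEs, so it needs no reserve. All five windows contain slot 1. The energy costs are $(0.3,0.6,0.8,2.2,0.7)$, and the net values are $(1.7,1.4,4.2,1.8,1.3)$. Post a fee of $1.5$ in slot 1 and none elsewhere. EVs 1, 3 and 4 strictly prefer to charge, and EVs 2 and 5 strictly prefer to leave. This is the optimal assignment.

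### 6.2. A Two-Class Obstruction

Take three slots and mark classes $1,2,1$ in them. Use two pairs, with windows $\{1,2\}$ and $\{2,3\}$, each offering class 1 or class 2. Let $o_0$ be class 1 over the whole horizon, and let $h=(2,0,2)$. The vector in (O3) is

$$
(y_1-1,\ -y_1-y_2,\ y_2-1).
$$

Its entries are integers that sum to $-2$, so one is nonnegative. The mean of $h$ is $4/3>1$, so this obstructs reserve $0$. The proof of Lemma 3 nests this pattern inside itself.

## 7. Conclusion

With $K$ classes of chargers, posted tariffs need exactly $K-1$ spare chargers per class to match the welfare, revenue adequacy and individual rationality sought from copositive pricing. LP marginal prices achieve this bound. Unless P = NP, no polynomial-time mechanism improves on it by more than a constant factor.

The worst-case instances use time-varying energy limits and have $\log L=O(K^3\log K)$. Theorem 4 shows that exponentially long windows are unavoidable in them, but the exact dependence on $L$ for inflexible EVs remains open. Other open questions are the sharp constant in Theorem 3, the exact reserve for constant power ratings, and the effects of shared feeder limits and online arrivals.

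## Appendix A. Helping Lemmas

### Proof of Lemma 1

We use Theorem 2 of Antoniadis et al. (2011). It states that any $n$ intervals can be given signs $\pm1$, in $O(n\log n)$ time, so that the signs of the intervals containing any point sum to $-1$, $0$ or $1$.

**Removing one digit.** Suppose all entries of the current assignment are multiples of $2^{-l}$, where $l\ge1$. Each EV's entries sum to one, so an even number of them are odd multiples. Pair these entries arbitrarily. For each resulting pair of indices $0\le a<b\le K$, put the EV in group $(a,b)$.

Sign the windows of each group by the cited theorem. If EV $i$ has sign $s$ in group $(a,b)$, set $\Delta_{ia}=s$ and $\Delta_{ib}=-s$. All other entries of $\Delta$ are zero. Adding either $2^{-l}\Delta$ or $-2^{-l}\Delta$ gives a fractional assignment whose entries are multiples of $2^{-(l-1)}$ and whose support is no larger. We call this *step $l$*. Class $k$ occurs in at most $d_k+1$ groups, so step $l$ changes $A_{kt}$ by at most $(d_k+1)2^{-l}$.

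**Choosing the directions.** Let $q$ be a common denominator of $w(x)$ and all $w_{ik}$. Choose positive integers $m_0<m_1<m$ of polynomial magnitude with

$$
2^{-m_0}\sum_{i,k}|w_{ik}|<\frac1q,\qquad m_1=m_0+2KT,\qquad I\,2^{-m}<2^{-m_1}.
$$

Round each entry of $x$ up or down to a multiple of $2^{-m}$, keeping each EV's total equal to one. Zero entries stay zero. Then perform steps $m,m-1,\dots,1$, and call the result $X$.

Dedicate one step in $\{m_0+1,\dots,m_1\}$ to each triple $(k,t,s)$ with $s=\pm1$. In that step, choose the direction so that $sA_{kt}$ does not increase. In steps $l\le m_0$, choose it so that welfare does not decrease. The remaining directions are arbitrary.

**Loads.** If step $l\le m_1$ is dedicated to $(k,t,s)$, then

$$
s\big(A_{kt}(X)-A_{kt}(x)\big)\le I\,2^{-m}+(d_k+1)(1-2^{-l})<d_k+1.
$$

**Welfare.** Before step $m_0$, each entry has moved by at most $2^{-m}+\sum_{l=m_0+1}^m2^{-l}=2^{-m_0}$. Hence $w(X)>w(x)-1/q$. Both welfares are multiples of $1/q$, so $w(X)\ge w(x)$. ∎

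### Proof of Lemma 2

**The market.** Put

$$
b=h-(r+1)\mathbf 1,\qquad B=\|b\|_1,\qquad \eta=\frac1{B+1},\qquad V=rN+1.
$$

By (O2), $\mathbf 1^\top b>0$. We choose three more parameters in order.

- Choose an integer $M$ such that $\sum_gy_g\delta_g\ge-(V+B)\mathbf 1$ implies $\|y\|_\infty<M$. It exists by (O1), since zero-sum vectors with a common lower bound form a bounded set. Let $Q=2M(N-1)$.
- Choose a rational $\zeta$ with $0<T\zeta<\eta/3$ such that $|\nu^\top\delta_g|\le T\zeta$ for all $g$ implies $\max_\ell\nu_\ell-\min_\ell\nu_\ell<\eta/3$. It exists because every $\mathbf e_\ell-\mathbf e_{\ell'}$ is a linear combination of the $\delta_g$.
- Choose an integer $c>KT(r+Q+B)+2V/\zeta$, and give every class $c$ EVSEs.

Write $|o|=\mathbf 1^\top\chi(o)$. By (O1), $|o_g^+|=|o_g^-|$. Let $n=M\sum_g(\chi(o_g^+)+\chi(o_g^-))$, so that $n_\ell\le Q$. The EVs are as follows.

| Kind | Number | Options | Valuation |
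|---|---|---|---|
| Switching, for each $g$ | $2M$ | $o_g^+$ or $o_g^-$ | $\lvert o_g^+\rvert+V$ |
| Long | $1$ | $o_0$ | $\lvert o_0\rvert$ |
| High, for each marked cell $\ell$ | $c-n_\ell-b_\ell$ | cell $\ell$ | $1+\eta$ |
| Low, for each marked cell $\ell$ | $\max\{b_\ell,0\}$ | cell $\ell$ | $1-\eta$ |
| Filler, for each unmarked cell | $c-Q$ | any class in that slot | $\zeta$ |

For any assignment, let $\varepsilon_\ell$ be the number of non-filler EVs in marked cell $\ell$, minus $c$. Its welfare is

$$
\bar w+\mathbf 1^\top\varepsilon-R,\tag{4}
$$

where $\bar w=Nc+QV+\eta\cdot\#\{\text{high}\}+\zeta\cdot\#\{\text{filler}\}$ is a constant and

$$
R=V\cdot\#\{\text{unserved switching}\}+\eta\cdot\#\{\text{unserved high or served low}\}+\zeta\cdot\#\{\text{unserved filler}\}.
$$

**The planner's welfare.** Send $M$ switching EVs to each option of each pair. Serve every filler in its own cell and every low EV. Reject the long EV and $\max\{-b_\ell,0\}$ high EVs in each marked cell $\ell$, and serve the other high EVs. This is feasible without a reserve, with $\varepsilon=0$ and $R=\eta B<1$. Hence $\mathrm{OPT}>\bar w-1$.

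Now suppose that, with reserve $r$, a tariff supports an assignment of welfare at least OPT. By (4), $\mathbf 1^\top\varepsilon>R-1$. Since $\varepsilon$ is integral and $\varepsilon\le r\mathbf 1$, we get

$$
\mathbf 1^\top\varepsilon\ge0,\qquad R<V,\qquad \varepsilon\ge-rN\,\mathbf 1.\tag{5}
$$

**Step 1: only the fees of marked cells matter.** Call an EVSE *regular* in a slot if it serves a high EV there, or serves a filler there in an unmarked cell. The market has at least $KT(c-Q-B)$ high and filler EVs. By (5), fewer than $V/\zeta$ of them are unserved, and at most $\sum_\ell(r-\varepsilon_\ell)<V$ fillers are in marked cells. Thus, of the $KT(c+r)$ EVSE–slot pairs, at most $KT(r+Q+B)+2V/\zeta<c$ are not regular. So every class has an EVSE that is regular in all slots.

Let $\nu_\ell$ be the lowest fee among the EVSEs of marked cell $\ell$. On an EVSE that is always regular, the fee in a marked cell $\ell$ equals $\nu_\ell$, because a high EV chose it. Its fee in an unmarked cell is at most $\zeta$, because a filler accepted it. The lowest total fee $P(o)$ at which an option $o$ is offered therefore satisfies

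$$
\nu^\top\chi(o)\le P(o)\le\nu^\top\chi(o)+T\zeta.\tag{6}
$$

**Step 2: these fees are nearly equal.** Since $R<V$, all switching EVs are served. Suppose $M+y_g$ of them use $o_g^+$, and let $z=\sum_gy_g\delta_g$. Let $\lambda=1$ if the long EV is served, and $\lambda=0$ otherwise. Then

$$
\varepsilon_\ell=z_\ell+\lambda\chi(o_0)_\ell-b_\ell+\#\{\text{served low in }\ell\}-\#\{\text{unserved high in }\ell\}.\tag{7}
$$

Thus $\varepsilon_\ell\le z_\ell+1+B$, and (5) gives $z\ge-(V+B)\mathbf 1$. By the choice of $M$, both options of every pair are in use, so $P(o_g^+)=P(o_g^-)$. By (6), $|\nu^\top\delta_g|\le T\zeta$ for all $g$. Hence $\max\nu-\min\nu<\eta/3$.

**Step 3: the long EV can be neither served nor rejected.** If it is served, then $P(o_0)\le|o_0|$, so $\min\nu\le1$ by (6). Then every $\nu_\ell<1+\eta$, and all high EVs are served. By (7),

$$
\varepsilon\ge\big(z+\chi(o_0)-h\big)+(r+1)\mathbf 1.
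$$

By (O3), some $\varepsilon_\ell\ge r+1$, which exceeds the reserve.

If it is rejected, then $P(o_0)\ge|o_0|\ge1$, so $\max\nu\ge1-T\zeta$ by (6). Then every $\nu_\ell>1-\eta$, and no low EV is served. By (7), $\mathbf 1^\top\varepsilon\le\mathbf 1^\top(z-b)<0$, contradicting (5). ∎

### Proof of Lemma 3

**Construction.** Let $s=\lceil K^2\ln K\rceil$ and $D=s(K-1)$. Let $j_1,\dots,j_D$ consist of $s$ repetitions of $K-1,K-2,\dots,1$. We call each repetition a *sweep*. Take a complete ternary tree of depth $D$, in which node $u$ has children $u1,u2,u3$. Its $N=3^D$ leaves, from left to right, are the slots.

Each node $u$ carries an ordering $\sigma_u$ of the classes and a vector $q_u\in\mathbb Z^K$. The root has the natural ordering and the vector $\mathbf e_1$. For $u$ at depth $d-1$, put

$$
j=j_d,\qquad a=\sigma_u(j),\qquad a'=\sigma_u(j+1),\qquad f_u=\mathbf e_a-\mathbf e_{a'}.
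$$

The children $u1$ and $u3$ have ordering $\sigma_u$ and vector $q_u+f_u$. The child $u2$ has the ordering with $a$ and $a'$ exchanged, and vector $q_u$.

Node $u$ contributes two pairs of options. The window of the first consists of the leaves below $u1$ and $u2$. The window of the second consists of the leaves below $u2$ and $u3$. In both pairs, $o^+$ uses class $a$ and $o^-$ uses class $a'$. There are $(N-1)/2$ internal nodes, so there are $N-1$ pairs. The option $o_0$ uses class 1 over the whole horizon.

For $z\in\mathbb R^K$ and $0\le m\le K$, let $S^u_m(z)$ be the sum of the first $m$ entries of $z$ in the ordering $\sigma_u$. At each leaf $\ell$, mark the cell of class $\sigma_\ell(1)$, and set $h_\ell=S^\ell_1(q_\ell)$.

Given real coefficients $y_u,y_u'$ for the two pairs of each internal node, set $z_{\mathrm{root}}=0$ and

$$
z_{u1}=z_u+y_uf_u,\qquad z_{u2}=z_u+(y_u+y'_u)f_u,\qquad z_{u3}=z_u+y'_uf_u.
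$$

Then $(\sum_gy_g\delta_g)_\ell=S_1^\ell(z_\ell)$ and $\chi(o_0)_\ell=S^\ell_1(\mathbf e_1)$.

**An averaging identity.** Let $u$ and $j$ be as above, and take any $z\in\mathbb R^K$ and reals $\alpha_1,\alpha_2,\alpha_3$. For $m\ne j$, the first $m$ classes include both or neither of $a,a'$, so

$$
S_m^{up}(z+\alpha_pf_u)=S_m^u(z)\qquad(p=1,2,3).\tag{8}
$$

Abbreviate $S_m=S_m^u(z)$. For $m=j$, the three children have the values $S_j+\alpha_1$, $\ S_{j-1}+S_{j+1}-S_j-\alpha_2$ and $S_j+\alpha_3$. Therefore

$$
\sum_{p=1}^3S_j^{up}(z+\alpha_pf_u)=S_{j-1}+S_j+S_{j+1}+(\alpha_1-\alpha_2+\alpha_3).\tag{9}
$$

The last term is $0$ for the family $(z_u)$ and $2$ for the family $(q_u)$.

For $\xi\in\mathbb R^{K-1}$, with the convention $\xi_0=\xi_K=0$, let $R_j$ be the matrix that replaces $\xi_j$ by $(\xi_{j-1}+\xi_j+\xi_{j+1})/3$ and fixes the other entries.

**Property (O3).** Let the coefficients be integers. Call $u$ *good* if $S_m^u(\mathbf e_1+z_u-q_u)\ge0$ for all $m$. The root is good. If $u$ is good, then by (8) its children satisfy these inequalities for $m\ne j$. By (9), their three values at $m=j$ are integers with sum at least $-2$. One of them is nonnegative, so some child is good. Hence some leaf is good, and its inequality for $m=1$ is (O3).

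**Property (O2).** Let $H^d_m$ be the mean of $S^u_m(q_u)$ over the nodes at depth $d$. Then $H_0^d=0$ and $H_K^d=1$. By (8) and (9), passing from depth $d-1$ to depth $d$ changes only entry $j=j_d$, which becomes

$$
H^d_j=\tfrac13\big(H^{d-1}_{j-1}+H^{d-1}_j+H^{d-1}_{j+1}+2\big).
$$

Let $\phi_m=m(K-m)$. Its second differences equal $-2$, so $H^*_m=\phi_m+m/K$ is fixed by every update and has the same boundary values. The difference $\xi^d=H^d-H^*$ thus satisfies $\xi^d=R_{j_d}\xi^{d-1}$.

At the root, $H^0_m=1$ for $m\ge1$, so $|\xi^0_m|\le\phi_m$. Since $\phi_j\le K^2/4$,

$$
\tfrac13(\phi_{j-1}+\phi_j+\phi_{j+1})=\phi_j-\tfrac23\le\theta\phi_j,\qquad\theta=1-\frac{8}{3K^2}.
$$

So an update preserves any bound $|\xi|\le\kappa\phi$ and improves it by the factor $\theta$ in the updated entry. A sweep updates every entry once, which gives

$$
|\xi_1^D|\le(K-1)\theta^s\le(K-1)K^{-8/3}<\frac1K.
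$$

The mean of $h$ is therefore $H_1^D>H_1^*-1/K=K-1$. This is (O2) with $r=K-2$.

**Property (O1).** The leftmost leaf marks class 1, so $\chi(o_0)\ne0$. For real coefficients, let $\xi_u=(S_m^u(z_u))_{m=1}^{K-1}$, and note that $S_K^u(z_u)=0$. Define row vectors $\gamma_D=\mathbf e_1^\top$ and $\gamma_{d-1}=\gamma_dR_{j_d}$. By (8) and (9), for $u$ at depth $d$,

$$
\text{the mean of }S_1^\ell(z_\ell)\text{ over the leaves }\ell\text{ below }u\text{ equals }\gamma_d\,\xi_u.\tag{10}
$$

At the root this mean is zero, so $\mathbf 1^\top\delta_g=0$ for every $g$. It remains to show that the $N-1$ vectors $\delta_g$ are independent.

The matrices $R_j$ are nonnegative with positive diagonal, so $\gamma_d\ge0$ and $(\gamma_d)_1>0$ for all $d$. We claim that $(\gamma_d)_{j_d}>0$ for $1\le d\le D$. This is clear if $j_d=1$, which includes $d=D$. Otherwise $j_{d+1}=j_d-1$, and $(\gamma_d)_{j_d}\ge\frac13(\gamma_{d+1})_{j_{d+1}}$. The claim follows by downward induction.

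Suppose $\sum_gy_g\delta_g=0$. By (10), $\gamma_d\xi_u=0$ at every node of every depth $d$. Let $u$ be at depth $d-1$ with $z_u=0$, as is true of the root. Then $\xi_{u1}=y_u\mathbf e_{j_d}$ and $\xi_{u3}=y'_u\mathbf e_{j_d}$. The claim forces $y_u=y_u'=0$, so $z$ vanishes at all three children. By induction, all coefficients are zero. ∎

### Proof of Lemma 4

Traverse each tree of the forest to choose vectors $\beta(\tau)\in\mathbb Z^K$ such that, for every window $\{\tau+1,\dots,\tau'\}$, the difference $\beta(\tau')-\beta(\tau)$ is the indicator vector of its label. Put $\beta=0$ at unused boundaries. Set

$$
G_k(t)=\Gamma+\beta_k(t)-\beta_k(t-1),
$$

with $\Gamma$ large enough that all limits are at least one. Over a window $W$ of the family, class $k$ can deliver $\Gamma|W|+1$ units if $k$ is in the label, and $\Gamma|W|$ units otherwise. The request $\Gamma|W|+1$ has the required property. ∎

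## Appendix B. Proofs of Theorems 3 and 4

### Proof of Theorem 3

We prescribe eligibility sets freely and realize them at the end. We reduce from three-dimensional matching, which is NP-complete (Karp, 1972). The input consists of disjoint sets $U_1,U_2,U_3$ of equal size and $n$ triples in $U_1\times U_2\times U_3$. The question is whether some of the triples cover every element exactly once. We may assume that every element $a$ lies in $\deg(a)\ge1$ triples.

**Three classes.** Index three classes modulo 3. Create one slot boundary for each triple, followed by one for each element. For each triple $(a_1,a_2,a_3)$ and each $m$, create an EV that is eligible for classes $m$ and $m+1$. It arrives at the boundary of the triple and departs at that of $a_m$. Call $m$ its *first* class.

Define a target load $g(t)\in\mathbb Z^3$ that starts at zero. It rises by $\mathbf 1$ at each triple, and falls by $\mathbf e_m+(\deg(a)-1)\mathbf e_{m+1}$ at each $a\in U_m$. Since the $U_m$ have equal size, it ends at zero, so $0\le g(t)\le n\mathbf 1$. Also, $\mathbf 1^\top g(t)$ is the number of EVs present in slot $t$.

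An assignment of all EVs has load $g(t)$ in every slot if and only if two conditions hold. The three EVs of each triple use distinct classes, and exactly one EV of each element uses its first class. The former holds exactly when all or none of the three use their first class. So such an assignment exists if and only if the matching exists.

**A module on $K$ classes.** Place one copy of this construction for each set of three classes, one after another in time. Append one *idle* slot. Extend $g$ by zero to the classes outside the current copy and to the idle slot. In each slot $t$, add $n-g_k(t)$ one-slot EVs that are eligible only for class $k$.

Given an assignment of all EVs of the module, let the *excess* in a slot be the load vector minus $n\mathbf 1$. The excess has sum zero, is supported on the three classes of the current copy, and vanishes in the idle slot. If the matching exists, the excess can be made zero everywhere. Otherwise, every copy has a slot with nonzero excess.

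**Nesting.** Let $D=2K^2r^2+1$. The slots of the final instance are the words of length $D$ whose letters are slots of the module, in lexicographic order. For each word $u$ of length less than $D$, place a module whose slot $t$ is stretched over all words with prefix $ut$. Give each class $Dn$ EVSEs. For fixed $K$ and $r$, the size is polynomial. Each slot lies under exactly $D$ modules, so all EVs can be served if the matching exists.

Suppose that it does not exist, but all EVs are served with reserve $r$. Let $z_\emptyset=0$, and let $z_{ut}$ be $z_u$ plus the excess of module $u$ in its slot $t$. Each $z_u$ is an integer vector with sum zero. Completing $u$ with idle letters gives a slot with load $Dn\mathbf 1+z_u$. Hence $z_u\le r\mathbf 1$, and

$$
\|z_u\|_2^2\le\|z_u\|_1^2\le4K^2r^2.\tag{11}
$$

Every $z_u$ has three equal entries. Otherwise its entries, in decreasing order, would be at most $r,r,r-1,r-1,\dots$. The first $4r+2$ of these bounds sum to zero and the later ones are negative. Since $K\ge4r+3$, the sum of $z_u$ would be negative.

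If $u$ has length less than $D$, consider the copy in module $u$ on three classes where $z_u$ is constant. Choose a slot $t$ of this copy with nonzero excess. That excess is orthogonal to $z_u$ and has squared norm at least 2. Thus $\|z_{ut}\|_2^2\ge\|z_u\|_2^2+2$. After $D$ steps the squared norm is at least $2D$, contradicting (11).

**Realization.** Insert extra slots after each slot, and extend each EV's window to a boundary of its own among the extra slots directly after it. The EVs present in an extra slot were all present in the preceding original slot, so feasibility is unchanged. The windows now form a forest, and Lemma 4 gives an instance of (1). ∎

### Proof of Theorem 4

**Claim 1.** Write (2) with one variable for each option of each EV, including leaving. Condition (3) holds for options as before. It therefore suffices to round $x^*$ within its support, without losing welfare, while changing each load by at most $8p$, where $p=\lceil\log_22L\rceil$.

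Cut the horizon into blocks of $L$ slots. A *zone* consists of the options of one class whose windows start in one block. A zone occupies at most $2L\le2^p$ slots, and each cell is occupied by at most two zones.

Each zone has a budget $B$ and a list of at most $B/8$ linear forms. Initially $B=8\cdot2^p$, and the list holds the zone's load in each of its slots. A zone is *active* while $B>8$. Inactive zones will have empty lists. Starting from $x=x^*$, repeat the following steps.

1. Consider the fractional assignments that keep all listed forms and all integral entries at their current values. Move $x$ to a welfare-maximizing vertex of this polytope.
2. Stop if no zone is active. Otherwise, give each fractional option $o$ in a zone two *events*: $+x_o$ at its arrival and $-x_o$ at its departure. Choose an active zone with at most $B/2$ events.
3. Halve that zone's budget and sort its events by time. Replace its list with the sums of the first $8,16,24,\dots$ events, using only proper prefixes.

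The new list has fewer than $B/8$ forms for the new budget $B$, so it is empty when $B=8$.

To see that step 2 is possible, suppose that $P$ forms are listed and the vertex has $F$ fractional entries. An EV with a fractional entry has at least two. Counting the equations that determine the vertex gives $F\le P+F/2$. So there are at most $2F\le4P$ events, which is at most half the total budget of the active zones. Some active zone therefore qualifies. When no zone is active, $P=0$ and the vertex is integral.

Each zone is chosen exactly $p$ times, and its loads do not change before the first time. Consider the period from one such time to the next, or to the end. In this period, each load of the zone is a constant plus a prefix sum of its sorted events. The listed prefix sums stay fixed, and the empty and full sums are identically zero. Every prefix is within four events of one of these, and each event changes by at most one. So the load changes by at most 4 in the period.

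The total change is thus at most $4p$ per zone and $8p$ per cell. Welfare never decreases and zero entries stay zero. There are polynomially many iterations. Each multiplies the common denominator of $x$ by at most a subdeterminant of a $\{0,\pm1\}$ matrix, so the running time is polynomial.

**Claim 2.** Let $L=2^D$. Take one class and $N=L$ slots, all marked, and view the slots as the leaves of a complete binary tree. For each internal node $u$, let $o_u^+$ and $o_u^-$ occupy the leaves below its left and right child, respectively. Let $o_0$ occupy all slots. Let $h_\ell$ be one plus the number of left turns on the path to leaf $\ell$.

The $N-1$ vectors $\delta_u$ are nonzero, mutually orthogonal and orthogonal to $\mathbf 1$, which gives (O1). The mean of $h$ is $1+D/2>r+1$, which gives (O2). For (O3), descend from the root, going left at $u$ if $y_u\ge1$ and right otherwise. At the leaf reached, each left turn contributes $y_u\ge1$ to $\sum_uy_u\delta_u$, each right turn contributes $-y_u\ge0$, and $\chi(o_0)$ contributes one. The total is at least $h_\ell$. Lemma 2 completes the proof. ∎
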